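# Sharp probabilistic feasibility in data-driven multi-agent optimization with uncertain mixed-integer linear constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Data-driven optimization; Uncertain systems; Multi-agent non-convex optimization; Sample complexity; Matching number

## Abstract

We study cooperative optimization problems in which each agent has continuous and discrete variables and enforces uncertain linear local constraints on a private set of independent samples. We derive an a-priori bound on the violation probability of all feasible solutions of the sampled problem. Its leading coefficient is the matching number of the graph that joins two continuous variables when they appear in the same uncertain constraint. This number is at most half the number of continuous variables. The confidence term appears once for the whole network.

As the bound tends to zero, it is asymptotically exact in the worst case, constant included. This requires confidence at least $1/2$, and that each agent's number of continuous variables be at most a fixed multiple of its matching number, as holds for dense constraints in two or more continuous variables. The convergence is uniform in all other parameters, including the number of agents. The guarantees extend to agents that share decision variables. On the example of Manieri, Falsone, and Prandini (2023), the sufficient sample size decreases by a factor between 55 and 78.

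## 1. Introduction

This paper concerns systems of cooperating agents whose local constraints are uncertain and known only through private data. When some decisions are discrete, decentralized algorithms typically return a feasible solution of the sampled problem rather than an optimal one. A useful guarantee must therefore cover the whole sampled feasible set.

The scenario approach gives tight guarantees for the optimizer of a convex program (Campi & Garatti, 2008), and it was adapted to private datasets by Falsone, Margellos, Prandini, and Garatti (2020). More recently, Garatti et al. (2026) showed that a collective treatment of the agents' risks is much less conservative than a separate one. Their theory applies to consistent, non-degenerate decision maps, and its a-priori form needs a bound on the number of support scenarios. Pantazis, Fele, and Margellos (2022) certify all feasible points, but a posteriori. Gallo et al. (2026) do so a priori when the uncertainty is additive.

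For uncertain constraint matrices, a-priori guarantees on all feasible points come from Vapnik–Chervonenkis (VC) theory (Alamo, Tempo, & Camacho, 2009; Lam & Li, 2021). Falsone, Molinari, and Prandini (2020) treated multi-agent problems with a common dataset. Manieri et al. (2023) treated private datasets by splitting both the violation level and the confidence among the agents, and left decision-coupled problems to further research. For a single agent with one constraint, Kontorovich and Larsen (2026) showed that the VC rate is correct up to an unspecified constant. General VC bounds have the VC dimension as their leading coefficient even in the refined form of Komlós, Pach, and Woeginger (1992).

We determine the worst-case violation level to first order. Let agent $i$ have $N_i$ samples, $k_{c,i}$ uncertain constraints involving continuous variables, and $k_{d,i}$ combinations of its discrete variables. Let $\mu_i$ be the matching number of the graph described above. Under the conditions given in the abstract, the smallest level that can be guaranteed with confidence $1-\beta$ is $(1+o(1))\Phi$ as $\Phi\to0$, where

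$$
\Phi=\sum_{i=1}^m\frac{\mu_i\ln(k_{c,i}N_i/\mu_i)+\ln k_{d,i}}{N_i}+\frac{\ln(1/\beta)}{\min_iN_i}. \tag{1}
$$

The upper bound is explicit for finite samples and needs none of those conditions.

Several of our tools are classical. We use the ghost sample of Vapnik and Chervonenkis (1971), the sampling argument of Clarkson and Shor (1989), and the halving argument in Seidel's (1995) proof of the asymptotic form of McMullen's (1970) upper bound theorem. The idea that only points violating few constraints need to be counted also underlies small $\varepsilon$-nets (Chan, Grant, Könemann, & Sharpe, 2012). Our lower bound refines the planar-block construction used by Kontorovich and Larsen (2026), who attribute a similar one to Zhivotovskiy and Hanneke (2018). We add a vertex bound for sparse polyhedra in terms of the matching number, which we have not found in the literature, and a moment inequality that multiplies across agents.

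Section 2 states the problem. Section 3 proves the guarantees and their sharpness. Section 4 compares them with the earlier bounds, and Section 5 concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbb E$ for expectation. A *row* is a scalar linear inequality. It is *active* at a point if it holds there with equality. Rows are independent if their coefficient vectors are linearly independent. The matching number of a graph is the largest number of pairwise disjoint edges. We set $0\ln(1/0)=0$. Constraint coefficients are Borel functions of the uncertainty. Probability measures are completed, so that the suprema below are measurable.

## 2. Problem setting and data-driven formulation

Agent $i\in[m]$ chooses $x_i=(x_{c,i},x_{d,i})\in\mathbb R^{n_{c,i}}\times\Xi_i$, where $\Xi_i$ is a set of $k_{d,i}<\infty$ integer vectors. Its local constraint set is

$$
X_i(\delta)=\{x_i\in\mathbb R^{n_{c,i}}\times\Xi_i:\ D_i(\delta)x_i\le d_i(\delta)\},
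$$

where $\delta\in\Delta$ has an unknown distribution $\mathbb P$. We call *uncertain continuous rows* the $k_{c,i}$ rows that depend on $\delta$ and involve continuous variables. There may be any finite number of other rows. We take $n_{c,i},k_{c,i}\ge1$, adding a dummy variable or row if necessary.

Given a dataset $\mathcal D_i$ of $N_i$ samples for each agent, the data-based problem is

$$
\begin{aligned}
\min_{x_1,\dots,x_m}\quad&J(x_1,\dots,x_m)\\
\text{subject to:}\quad&v(x_1,\dots,x_m)\le0,\\
&x_i\in\mathcal X_i:=\bigcap_{\delta\in\mathcal D_i}X_i(\delta),\qquad i\in[m],
\end{aligned}\tag{2}
$$

with arbitrary $J$ and $v$. The local and joint violation probabilities are

$$
V_i(x_i)=\mathbb P\{x_i\notin X_i(\delta)\},\qquad V(x)=\mathbb P\{\exists i:\ x_i\notin X_i(\delta)\}.
$$

We say that level $\varepsilon$ is *guaranteed with confidence $1-\beta$* if, with probability at least $1-\beta$ over the data, either (2) is infeasible or all its feasible points satisfy $V(x)\le\varepsilon$.

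Manieri et al. (2023, Theorems 1 and 2) prove this for independent samples, with $\varepsilon=\sum_i\varepsilon_i$ and $\beta=\sum_i\beta_i$, when

$$
N_i\ge\frac5{\varepsilon_i}\left[2n_{c,i}\log_2(4ek_{c,i})\ln\frac{40}{\varepsilon_i}+\ln\frac{4k_{d,i}}{\beta_i}\right],\qquad i\in[m]. \tag{3}
$$

Our bounds use one more parameter.

**Definition 1.** Given a graph $G$ on the continuous variables, a row is *$G$-sparse* if any two continuous variables with nonzero coefficients in it are adjacent in $G$. An *interaction graph* $G_i$ of agent $i$ is a graph for which all its uncertain continuous rows are $G_i$-sparse for every $\delta$. Its matching number is denoted by $\mu_i$.

The complete graph is always an interaction graph and gives $\mu_i=\lfloor n_{c,i}/2\rfloor$, so Definition 1 imposes no restriction. Sparsity can make $\mu_i$ much smaller. For instance, if each uncertain row involves one fixed variable and at most one other, then $G_i$ can be taken to be a star and $\mu_i\le1$.

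## 3. Probabilistic feasibility guarantees

We first prove a moment inequality for one agent and then combine the agents. The remaining subsections treat a common dataset, the matching lower bound, and shared variables.

### 3.1. Local feasibility guarantees

**Assumption 1.** The $N_i\ge1$ samples in $\mathcal D_i$ are independent with distribution $\mathbb P$.

Let $Y_i=\sup_{x_i\in\mathcal X_i}(1+V_i(x_i))$, with $Y_i=0$ if $\mathcal X_i$ is empty. For $\eta\in(0,1)$, define

$$
C_i(\eta)=k_{d,i}\left(\frac6\eta\right)^{n_{c,i}}\frac{[k_{c,i}(\eta N_i+2n_{c,i})]^{\mu_i}}{\mu_i!}.
$$

**Theorem 1.** *Under Assumption 1, for every $\eta\in(0,1)$,*

$$
\mathbb E\big[Y_i^{(1-\eta)N_i}\big]\le C_i(\eta). \tag{4}
$$

*In particular, let $\varepsilon_i,\beta_i\in(0,1)$ and $A_i=\mu_i\ln(k_{c,i}/\varepsilon_i)+\ln(k_{d,i}/\beta_i)$. If*

$$
N_i\ge\frac{A_i+n_{c,i}\left[5+\ln(5+A_i/n_{c,i})\right]}{\ln(1+\varepsilon_i)}, \tag{5}
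$$

*then, with confidence at least $1-\beta_i$, either $\mathcal X_i$ is empty or every $x_i\in\mathcal X_i$ satisfies $V_i(x_i)\le\varepsilon_i$.*

The proof rests on two counting lemmas. In both, $G$ is a graph on $[n]$ with matching number $\mu$. We use the Tutte–Berge formula (see Lovász & Plummer, 1986): there is a set $U\subseteq[n]$ such that

$$
\mu=|U|+\sum_C\lfloor|C|/2\rfloor, \tag{6}
$$

where $C$ ranges over the connected components of $G-U$.

**Lemma 1.** *Let a polyhedron in $\mathbb R^n$ be described by $f$ rows that are $G$-sparse, and suppose that the active rows are independent at each of its points. Then it has at most $3^n\binom{f+\mu}{\mu}$ vertices.*

**Proof.** We encode each vertex by at most $\mu$ rows and one of at most $3^n$ labels. For every nonempty $K\subseteq[n]$, fix $\ell_K\in\mathbb R^K$ outside the span of any fewer than $|K|$ coefficient vectors restricted to $K$.

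*Halving step.* Consider a polyhedron $Q\subseteq\mathbb R^K$ whose coefficient vectors are such restrictions. Let $w\in Q$ have exactly $|K|$ active rows $a_j^\top x\le b_j$, and let them be independent. Then $\ell_K=\sum_j\alpha_ja_j$ with all $\alpha_j\ne0$. Choose a sign $\sigma$ for which $T=\{j:\sigma\alpha_j<0\}$ has at most $\lfloor|K|/2\rfloor$ elements. On the face of $Q$ where the rows in $T$ are active,

$$
\sigma\ell_K^\top(x-w)=\sum_{j\notin T}\sigma\alpha_j(a_j^\top x-b_j)\le0,
$$

with equality only at $w$. Hence $Q$, $\sigma$ and $T$ determine $w$.

*Encoding.* Take $U$ as in (6). By sparsity, each row either involves only variables in $U$, or meets exactly one component $C$. In the second case we call it a row of $C$.

Let $w$ be a vertex. Its active rows form a nonsingular $n\times n$ matrix. The columns indexed by $C$ vanish outside the rows of $C$, so at least $|C|$ rows of $C$ are active. Let $I$ be the set of components for which more than $|C|$ are active. Since there are $n$ active rows in total, $|I|\le|U|$.

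Put $K=U\cup\bigcup_{C\in I}C$. The rows supported in $K$ define a polyhedron in $\mathbb R^K$. Exactly $|K|$ of them are active at $w_K$, and they are independent. If $K\neq\emptyset$, the halving step encodes $w_K$ by a sign and a number of rows not exceeding

$$
\frac{|K|}2\le\frac{|U|+|I|}2+\sum_{C\in I}\lfloor|C|/2\rfloor\le|U|+\sum_{C\in I}\lfloor|C|/2\rfloor.
$$

Now let $C\notin I$. The $|C|$ active rows of $C$, restricted to the columns in $C$, form a nonsingular matrix. Once $w_U$ is known, the rows of $C$ define a polyhedron in $\mathbb R^C$. The halving step then encodes $w_C$ by a sign and at most $\lfloor|C|/2\rfloor$ rows.

By (6), at most $\mu$ rows have been used. Given $I$, the support of each row identifies the step that used it. Thus $w$ is determined by this set of rows and a label consisting of $I$ and the signs.

Let $c$ be the number of components. If $U\neq\emptyset$, there are at most $2\cdot3^c\le3^n$ labels. If $U=\emptyset$, there are at most $2^c\le3^n$. Finally, $\sum_{j\le\mu}\binom fj\le\binom{f+\mu}\mu$. □

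**Lemma 2.** *For $j\in[L]$, let $P_j\subseteq\mathbb R^n$ be either empty or described by at most $\kappa_j$ rows that are $G$-sparse. Let $S(x)=\{j:x\notin P_j\}$, and let $\mathcal S=\{S(x):x\in\mathbb R^n\}$ be the family of distinct violation patterns. Let $p\in(0,1)$, and let $R$ contain each $j\in[L]$ independently with probability $p$. Then*

$$
\sum_{S\in\mathcal S}(1-p)^{|S|}\le\left(\frac3p\right)^n\mathbb E\binom{\sum_{j\in R}\kappa_j+n+\mu}{\mu}.
$$

**Proof.** Deleting an empty $P_j$ increases the left-hand side and does not increase the right-hand side. We may therefore assume that no $P_j$ is empty, and discard rows with zero coefficient vector.

Choose a witness point for each pattern. Increase all right-hand sides slightly, so that the witnesses keep their patterns and have no active row. Add $n$ rows $x_l\ge-M_l$, strictly satisfied by all witnesses, and call $O$ the orthant they define.

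We can choose the right-hand sides so that the active rows are independent at every point of $\mathbb R^n$. Indeed, dependent rows can be simultaneously active only for right-hand sides in a proper subspace. From now on, $P_j$ and $S(x)$ refer to the perturbed system. Fix a vector $c$ with positive entries outside the span of any fewer than $n$ coefficient vectors.

For $S\in\mathcal S$, let $Z_S$ be the closure of the set of points of $O$ that have pattern $S$ and no active row. It is a nonempty closed subset of $O$, so $c^\top x$ attains its minimum over $Z_S$ at some point $w_S$.

The rows active at $w_S$ cut a small ball around it into open cells, one for each choice of signs. The pattern and membership of $O$ are constant on each cell. Call a cell *good* if it lies in $O$ and has pattern $S$. At least one cell is good, and $c^\top(x-w_S)\ge0$ on the closure of every good cell.

If fewer than $n$ rows were active, some direction parallel to all of them would decrease $c^\top x$, a contradiction. So $n$ rows are active, and $c$ is a combination of them with nonzero coefficients. Exactly one cell then satisfies $c^\top(x-w_S)\ge0$ throughout, and it is the only good cell. Three facts follow.

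1. The point $w_S$ determines $S$, so $S\mapsto w_S$ is injective.
2. We have $S(w_S)\subseteq S$, because a row violated at $w_S$ is violated nearby.
3. The set $B_S$ of indices $j$ for which $P_j$ has an active row at $w_S$ is disjoint from $S(w_S)$. Otherwise, changing the sign of that active row would give a second good cell.

The point $w_S$ is a vertex of $Q_R=O\cap\bigcap_{j\in R}P_j$ whenever $B_S\subseteq R$ and $R\cap S(w_S)=\emptyset$. By facts 2 and 3 and $|B_S|\le n$, this event has probability at least $p^n(1-p)^{|S|}$. By fact 1, $p^n\sum_S(1-p)^{|S|}$ is at most the expected number of vertices of $Q_R$. Lemma 1 completes the proof. □

**Proof of Theorem 1.** Write $n,k,k_d,\mu,N$ for the parameters of agent $i$, and drop the index $i$ elsewhere. Deterministic rows hold on $\mathcal X$, so removing them enlarges $\mathcal X$ without changing $V$ on the original set. We may thus ignore them.

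Append $N$ independent ghost samples, indexed by $H=\{N+1,\dots,2N\}$. For fixed $x_d\in\Xi$, each of the $2N$ samples restricts $x_c$ to a set that is empty or is described by $k$ rows that are $G$-sparse. Let $\mathcal S(x_d)$ be the resulting family of patterns.

If $x\in\mathcal X$, its pattern $S(x)$ lies in $H$. Given the original data, $|S(x)|$ is binomial with parameters $N$ and $V(x)$. Let $\mathbb E'$ denote expectation over the ghost samples. Bernoulli's inequality gives

$$
(1+V(x))^{(1-\eta)N}\le\big(1+(1-\eta)V(x)\big)^N=\mathbb E'(2-\eta)^{|S(x)|}.
$$

Therefore

$$
\mathbb E\,Y^{(1-\eta)N}\le\mathbb E\sum_{x_d\in\Xi}\ \sum_{S\in\mathcal S(x_d)}(2-\eta)^{|S|}\,\mathbf 1\{S\subseteq H\}.
$$

Swap samples $j$ and $N+j$ independently with probability $1/2$ for each $j\in[N]$. This preserves the joint distribution, and it sends a fixed set $S$ into $H$ with probability at most $2^{-|S|}$. Lemma 2 with $p=\eta/2$ now yields

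$$
\mathbb E\,Y^{(1-\eta)N}\le\mathbb E\sum_{x_d}\sum_{S\in\mathcal S(x_d)}\Big(1-\frac\eta2\Big)^{|S|}
\le k_d\Big(\frac6\eta\Big)^n\frac{k^\mu}{\mu!}\,\mathbb E(B+n+\mu)^\mu, \tag{7}
$$

where $B$ is binomial with $2N$ trials and mean $s=\eta N$.

For nondecreasing $\varphi\ge0$, a binomial variable satisfies $\mathbb E[B\varphi(B)]\le s\,\mathbb E\varphi(B+1)$. Hence

$$
\mathbb E(B+a)^t\le(s+a)\,\mathbb E(B+a+1)^{t-1}
$$

for $a\ge0$ and integers $t\ge1$. Iterating and using $2\mu\le n$ gives $\mathbb E(B+n+\mu)^\mu\le(s+2n)^\mu$. This proves (4).

For the second claim, put $a=\ln(1+\varepsilon)$, $y=Na/n$ and $b=5+A/n$. Condition (5) reads $y\ge b+\ln b$. Take $\eta=1/(2y)$. Since $1/a\le1/\varepsilon+1/2$, we have $\eta N+2n\le11n/(4\varepsilon)$. Since $\mu\le n/2$ and $\mu!\ge(\mu/e)^\mu$, we also have $(11n/4)^\mu/\mu!\le(11e/2)^{n/2}$.

By Markov's inequality, the probability that $Y>1+\varepsilon$ is at most $C(\eta)e^{-(1-\eta)Na}$. The preceding estimates give

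$$
\ln\frac{C(\eta)e^{-(1-\eta)Na}}{\beta}\le A+n\Big[\ln(12y)+\tfrac12\ln\tfrac{11e}2+\tfrac12-y\Big]\le A+n[\ln y-y+4.4].
$$

The function $y-\ln y$ increases for $y\ge1$. Hence

$$
y-\ln y\ge b-\ln\Big(1+\frac{\ln b}b\Big)\ge b-\frac1e>\frac An+4.4,
$$

and the failure probability is at most $\beta$. □

Integer variables of unbounded range can be included by counting them among the continuous ones, since relaxing integrality only enlarges $\mathcal X_i$.

### 3.2. Global feasibility guarantees

**Assumption 2.** Assumption 1 holds for every agent, and the datasets are mutually independent.

Let $N_{\min}=\min_iN_i$ and $\nu=\sum_in_{c,i}/N_i$, and recall $\Phi$ from (1).

**Theorem 2.** *Fix $\eta,\beta\in(0,1)$. Under Assumption 2, with confidence at least $1-\beta$, either (2) is infeasible or every feasible $x$ satisfies*

$$
\ln(1+V(x))\le\frac1{1-\eta}\left[\sum_{i=1}^m\frac{\ln C_i(\eta)}{N_i}+\frac{\ln(1/\beta)}{N_{\min}}\right]. \tag{8}
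$$

*If $N_i\ge4n_{c,i}$ for all $i$, the choice $\eta=1/(2+\Phi/\nu)$ gives*

$$
\ln(1+V(x))\le\Phi+\nu\big[6+\ln(2+\Phi/\nu)\big]. \tag{9}
$$

**Proof.** Every feasible $x$ satisfies

$$
1+V(x)\le1+\sum_iV_i(x_i)\le\prod_i(1+V_i(x_i))\le\prod_iY_i.
$$

Let $t=(1-\eta)N_{\min}$. Independence, Jensen's inequality and (4) give

$$
\mathbb E\prod_iY_i^t=\prod_i\mathbb E\,Y_i^t\le\prod_iC_i(\eta)^{N_{\min}/N_i}.
$$

Markov's inequality yields (8).

If $\eta\le1/2$ and $N_i\ge4n_{c,i}$, then $\eta N_i+2n_{c,i}\le N_i$. Using $\mu_i!\ge(\mu_i/e)^{\mu_i}$, $\mu_i\le n_{c,i}/2$ and $6\sqrt e<10$, we find that the right-hand side of (8) is at most

$$
\frac{\Phi+\nu\ln(10/\eta)}{1-\eta}. \tag{10}
$$

With $y=\Phi/\nu$ and $\eta=1/(y+2)$, this equals

$$
\nu\left[y+\ln(y+2)+\ln10+\frac{y+\ln(10(y+2))}{y+1}\right].
$$

The fraction is at most $3$, because $\ln(10(y+2))\le3+y/2$. This proves (9). □

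To evaluate (8), each agent only has to disclose $N_i$ and $C_i(\eta)$. Neither $\varepsilon$ nor $\beta$ has to be divided in advance.

### 3.3. Common dataset case

Suppose that all agents use the same $N$ samples. As in Manieri et al. (2023, Section 3.3), they can be regarded as a single agent, whose interaction graph is the disjoint union of the $G_i$. Theorems 1 and 2 then apply with $m=1$ and

$$
n_c=\sum_in_{c,i},\qquad k_c=\sum_ik_{c,i},\qquad k_d=\prod_ik_{d,i},\qquad\mu=\sum_i\mu_i.
$$

When the ratio $k_{c,i}/\mu_i$ is the same for all agents, $\Phi$ and $\nu$ have exactly the same values as with private datasets of size $N$.

### 3.4. Independent local uncertainty case

We now show that Theorem 2 is sharp, even when the agents face independent uncertainties. Fix $m$, $\beta$ and the parameters $(G_i,k_{c,i},k_{d,i},N_i)$. Let $\varepsilon^\star$ be the infimum of the levels that are guaranteed with confidence $1-\beta$ for every instance of (2) having these parameters and satisfying Assumption 2.

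**Theorem 3.** *For every $\rho\ge2$ there are constants $c$ and $\lambda_0$, depending only on $\rho$, with the following property. Suppose that $\beta\le1/2$, that $n_{c,i}\le\rho\mu_i$ and $N_i\ge4n_{c,i}$ for all $i$, and that $\lambda:=\ln(1/\Phi)\ge\lambda_0$. Then*

$$
\left|\frac{\varepsilon^\star}{\Phi}-1\right|\le c\,\frac{\ln\lambda}\lambda.
$$

*The lower bound on $\varepsilon^\star$ is achieved by an instance with independent local uncertainties in which some decision is feasible for every $\delta$.*

For complete graphs with $n_{c,i}\ge2$, one can take $\rho=3$.

**Proof.** Put $\Lambda_i=\ln(k_{c,i}N_i/\mu_i)$, which exceeds $1$. Then $\Phi\ge\mu_i/N_i$, and consequently

$$
\Lambda_i\ge\lambda,\qquad\sum_i\frac{\mu_i}{N_i}\le\frac\Phi\lambda. \tag{11}
$$

*Upper bound.* By (11), $\nu\le\rho\Phi/\lambda$. Taking $\eta=1/\lambda$ in (10) gives

$$
\ln(1+\varepsilon^\star)\le\Phi\,\frac{1+\rho\ln(10\lambda)/\lambda}{1-1/\lambda}.
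$$

Since $\Phi=e^{-\lambda}$, the upper bound follows.

*Lower bound.* Take $v\equiv0$, assume $\lambda_0\ge10$, and put $\gamma=2\ln\lambda/\lambda$. The instance has three ingredients, and all random choices in them are independent. In (a) and (b) we drop the agent index and write $k=k_{c,i}$.

**(a) Continuous variables.** Fix a maximum matching of $G$, and set the unmatched variables to zero. Each matching edge gives a *block* of two variables $(y,z)$. Define

$$
K=1+\left\lceil\frac{e^\Lambda}{(1-\gamma)\Lambda}\right\rceil,\qquad Q=\mu K.
$$

Each block has $K$ candidate rows

$$
2jy-z\le j^2-1,\qquad j\in[K].
$$

At $(y,z)=(t,t^2)$, row $j$ reads $(t-j)^2\ge1$. For integer $t$, it is therefore violated exactly when $t=j$. Each of the agent's $k$ uncertain continuous rows is drawn uniformly from the $Q$ candidates.

Since $Q-1\ge kN/((1-\gamma)\Lambda)$, a given candidate is absent from the dataset with probability

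$$
(1-1/Q)^{kN}\ge e^{-kN/(Q-1)}\ge e^{-(1-\gamma)\Lambda}.
$$

The number of absent candidates in a block thus has mean at least $e^{\gamma\Lambda}/\Lambda\ge\Lambda\ge\lambda$. Here we used (11) and the fact that $\ln t/t$ decreases for $t\ge e$.

The absence indicators are negatively correlated, because $1-2/Q\le(1-1/Q)^2$. The variance of their sum is therefore at most its mean. Call a block *successful* if it has an absent candidate. By Chebyshev's inequality, a block is unsuccessful with probability at most $1/\lambda$.

Give each block the weight $g=k/Q$. From $Q\le2\mu+kN/((1-\gamma)\Lambda)$ and $\mu\Lambda/N\le\Phi$, we get

$$
g\ge(1-\gamma)(1-2\Phi)\frac\Lambda N. \tag{12}
$$

**(b) Discrete variables.** Let $\Xi$ consist of $k_d$ binary vectors, including $0$, and put

$$
u=\frac1N\max\Big\{0,\ \ln\frac{k_d}{2\lambda}\Big\}.
$$

For each nonzero $\xi\in\Xi$, include the row $\|x_d-\xi\|_1\ge\theta_\xi$, which is linear in binary $x_d$. Let $\theta_\xi=1$ with probability $1-e^{-u}$, and $\theta_\xi=0$ otherwise. This row can exclude only $\xi$.

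Give the discrete part the weight $u$. Call it successful if $u=0$ or some nonzero $\xi$ survives all $N$ samples. If $u>0$, it is unsuccessful with probability at most

$$
\exp\big(-(k_d-1)e^{-Nu}\big)\le e^{-\lambda}\le1/\lambda.
$$

**(c) Confidence.** Choose an agent with $N_i=N_{\min}$, and put $w=\ln(1/(2\beta))/N_{\min}$. With probability $1-e^{-w}$, replace its first uncertain continuous row by $y\le-1$, where $y$ belongs to its first block. With probability $2\beta$, no replacement occurs in its dataset. Conditionally on this event, the data are distributed as in (a) and (b).

The decision with $t=-1$ in every block and $x_{d,i}=0$ for all $i$ satisfies every possible row, so it is feasible for all $\delta$.

*A feasible point with large violation.* Condition on the event in (c), and let $\Gamma=\sum_i(\mu_ig_i+u_i)$ be the total weight. The expected unsuccessful weight is at most $\Gamma/\lambda$. By Markov's inequality, with probability at least $3/4$ the successful weight is at least $(1-4/\lambda)\Gamma$.

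Define $x$ as follows. In each successful block, let $t$ be the index of an absent candidate. In the other blocks, let $t=0$. Use a surviving nonzero $\xi$ where one exists, and $x_{d,i}=0$ otherwise. This point is feasible for (2), and it violates the replacement row in (c).

If agent $i$ has $s_i$ successful blocks, $x$ satisfies a fresh draw of its rows in (a) with probability $(1-s_i/Q_i)^{k_{c,i}}\le e^{-s_ig_i}$. A nonzero $\xi$ satisfies a fresh draw in (b) with probability $e^{-u_i}$. By independence, with overall probability at least $3\beta/2>\beta$ there is a feasible $x$ such that

$$
-\ln(1-V(x))\ge(1-4/\lambda)(\Gamma+w).
$$

Relative to the corresponding terms of $\Phi$, each $u_i$ loses at most $\ln(2\lambda)/N_i$, and $w$ loses $\ln2/N_{\min}$. By (11) and (12),

$$
\Gamma+w\ge(1-\gamma)(1-2\Phi)\Big(1-\frac{\ln(4\lambda)}\lambda\Big)\Phi.
$$

Since $1-e^{-z}\ge z(1-z/2)$ for $z\ge0$ and $\Phi=e^{-\lambda}$, we obtain $\varepsilon^\star\ge(1-c\ln\lambda/\lambda)\Phi$. □

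The construction uses only integer points, so the lower bound persists if the continuous variables are replaced by unbounded integer ones. With the cost $J=-V$, it also applies to global minimizers of (2). Optimality therefore does not help when the cost is arbitrary.

### 3.5. Shared decision variables case

Suppose now that all agents constrain one vector $x\in\mathbb R^n\times\Xi$, with $|\Xi|=k_d$. Agent $i$ has $N$ private samples, $k_{c,i}$ uncertain continuous rows, and an interaction graph $G_i$ on $[n]$. This covers decision-coupled problems, as well as networks in which only neighbors share variables. Let $k=\sum_ik_{c,i}$, and let $\mu$ be the matching number of $G=\bigcup_iG_i$. Define $\varepsilon^\star$ as before, for this class of problems.

**Theorem 4.** *Under Assumption 2, the following statements hold.*

1. *The guarantees (5), (8) and (9) for a single agent with parameters $(n,\mu,k,k_d,N)$ apply to the joint violation $V(x)$ of all feasible points.*
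2. *If $G_i=G$ for all $i$, Theorem 3 holds with the value of $\Phi$ and the hypotheses corresponding to that single agent.*
3. *For arbitrary fixed graphs with $\mu\ge1$, and fixed $k_{c,i}$, $k_d$ and $\beta\le1/2$, we have $\varepsilon^\star=(\mu+o(1))\ln N/N$ as $N\to\infty$.*

**Proof.** For the first statement, give each agent $N$ ghost samples and form patterns over all $2mN$ samples. For feasible $x$,

$$
(1+V(x))^{(1-\eta)N}\le\prod_i\big(1+(1-\eta)V_i(x)\big)^N=\mathbb E'(2-\eta)^{|S(x)|}.
$$

Swap samples within each agent and apply Lemma 2. This gives (7) with $B$ replaced by $\sum_i(k_{c,i}/k)B_i$, where each $B_i$ is distributed as $B$. By convexity, this replacement does not increase the moment in (7). Hence (4) holds for the joint violation. The guarantees (5), (8) and (9) were derived from (4) alone.

The first statement gives the upper bounds in the other two. For the lower bound in the second, take the single-agent instance of Theorem 3 and distribute its $k$ rows among the agents. Give the discrete rows to any one agent. The rows are independent, so sampling them through separate datasets leaves the distribution of the feasible set unchanged.

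For the third statement, assign each edge of a maximum matching of $G$ to an agent whose graph contains it. Agents that receive no edge get trivial constraints. The others then act on disjoint variables, and their matching numbers add up to $\mu$. Theorem 3 gives the lower bound. □

## 4. Comparison with the earlier bounds

Condition (5) is always weaker than (3). Its right-hand side is at most $(2A_i+10n_{c,i})/\varepsilon_i$, whereas that of (3) is at least

$$
\frac1{\varepsilon_i}\Big[90n_{c,i}+30n_{c,i}\ln\frac{k_{c,i}}{\varepsilon_i}+5\ln\frac{k_{d,i}}{\beta_i}\Big].
$$

The coefficient of $\varepsilon_i^{-1}\ln(1/\varepsilon_i)$ falls from $10n_{c,i}\log_2(4ek_{c,i})$ to $\mu_i\le n_{c,i}/2$. The product of the logarithms of $k_{c,i}$ and $1/\varepsilon_i$ becomes a sum.

Consider homogeneous agents with parameters $(\bar n_c,\bar\mu,\bar k_c,\bar k_d)$ and equal dataset sizes. Assume $\bar n_c\le\rho\bar\mu$ for a fixed $\rho$, and $\beta\le1/2$. Put

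$$
h=m\bar\mu\ln\frac{m\bar k_c}\varepsilon+m\ln\bar k_d+\ln\frac1\beta.
$$

If $N=\theta h/\varepsilon$ with $\theta\in[1/2,2]$, then

$$
N\Phi=h+m\bar\mu\ln\frac{\theta h}{m\bar\mu}=(1+o(1))h\qquad\text{as }\varepsilon\to0,
$$

because $h/(m\bar\mu)\ge\ln(1/\varepsilon)$. Additional data can only shrink the feasible set, so Theorem 3 shows that the least sufficient size per agent is

$$
N^\star=(1+o(1))\frac h\varepsilon,
$$

uniformly in the other parameters.

The same formula holds for a common dataset. The upper bound follows from Section 3.3. The lower bound follows from Section 3.4, since common and private datasets give identically distributed feasible sets when the local uncertainties are independent. To first order, privacy thus neither raises nor lowers the number of samples that each homogeneous agent must enforce.

For a decision-coupled problem with dense constraints in $n\ge2$ common continuous variables and $\bar k_c$ rows per agent, Theorem 4 and the same calculation give

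$$
N^\star=\frac{1+o(1)}\varepsilon\Big[\lfloor n/2\rfloor\ln\frac{m\bar k_c}\varepsilon+\ln\frac{k_d}\beta\Big].
$$

This is logarithmic in $m$. Creating $m$ copies of the decision vector and applying (3) gives a size that is at least linear in $m$.

Finally, we take the example of Manieri et al. (2023), where $\bar n_c=10$, $\bar k_c=15$, $\bar k_d=32$, $\varepsilon=0.01$ and $\beta=10^{-6}$. We assume no sparsity, so $\bar\mu=5$. The table gives sufficient sizes per agent, with $\varepsilon_i=\varepsilon/m$ and $\beta_i=\beta/m$ in (3), and $\eta=0.05$ in (8).

| $m$ | Bound (3) | Bound (8) | Ratio |
|---:|---:|---:|---:|
| 1 | $6.19\times10^5$ | $1.12\times10^4$ | 55 |
| 10 | $7.89\times10^6$ | $1.11\times10^5$ | 71 |
| 100 | $9.60\times10^7$ | $1.23\times10^6$ | 78 |

For $m=100$, no valid bound can reduce our value by a factor of $3.1$. To see this, use only construction (a) of Theorem 3, with $K=1.2\times10^5$ and $N=4\times10^5$. The expected number of unsuccessful blocks among the 500 is below 92. Hence at least 403 blocks are successful with probability above $0.06$. In that event, some feasible point has $V(x)\ge1-e^{-0.010075}>0.01$.

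## 5. Conclusions

We have given a-priori guarantees for all feasible solutions of multi-agent problems with uncertain mixed-integer linear local constraints and independent private data. Under the conditions of Theorem 3, the worst-case violation level is asymptotic to (1). Its leading coefficient is a matching number, and the confidence term appears only once. The same method covers a common dataset and shared decision variables.

The sharpness is first-order and worst-case. We have not determined the second-order term, nor the exact level when agents share variables and have unequal dataset sizes. Additional structure, such as additive uncertainty, can permit smaller datasets.
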